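# How Good Are Swap Inescapable Minima? Sharp Guarantees for Local Search in Best Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazimeh and Mazumder proposed to solve $L_0$-regularized least squares by coordinate descent and swaps of up to $k$ variables, warm-started along a grid of penalties. We determine how far from optimal the resulting points can be. For unit-norm columns and ridge parameter $\lambda_2>0$, let $\rho=\sqrt{1+1/(2\lambda_2)}$. On every design, every coordinate-wise minimum is within a factor $\rho(1+\rho^2)/2$ of the global optimum. This factor is exact at every level of the swap hierarchy. Warm starts on a fine grid reduce it to $\rho$, up to an additive $0.39$.

Swaps help in a different way. We prove that swaps of order $O(r)$ act like coordinate descent after any $r$ directions have been projected out of the design, although the algorithm never identifies those directions. This gives the limiting worst-case ratios on approximately low-rank designs. It also shows that, for Gaussian designs with $r$ latent factors and arbitrary conditioning, swap search attains the best-subset rate for $s$-sparse signals from $r+O(s\log p)$ samples. For fixed $r$ it runs in polynomial time, where the previous sample bound was quadratic in $s$.

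## 1 Introduction

Let $y\in\mathbb R^n$ be a response and $X\in\mathbb R^{n\times p}$ a model matrix with unit-norm columns. For $\lambda_0>0$ and $\lambda_2\ge0$, consider

$$F^*=\min_{\beta}F(\beta),\qquad F(\beta)=f(\beta)+\lambda_0\|\beta\|_0,\qquad f(\beta)=\tfrac12\|y-X\beta\|^2+\lambda_2\|\beta\|^2. \tag{1}$$

Hazimeh and Mazumder [11] organized the local solutions of this problem into a hierarchy:

$$\text{FSI}(k)\ \subseteq\ \text{PSI}(k)\ \subseteq\ \text{CW}\ \subseteq\ \text{IHT}.$$

IHT minima are fixed points of iterative hard thresholding. Coordinate-wise (CW) minima cannot be improved by changing one coordinate. Partial and full swap inescapable minima, PSI($k$) and FSI($k$), cannot be improved by exchanging up to $k$ variables and refitting the new coefficients or all coefficients, respectively. The toolkit `L0Learn` computes such points along a decreasing grid of values of $\lambda_0$.

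**Current theoretical landscape:** The aim of [11] was to obtain nearly optimal solutions quickly. Its theory establishes convergence to these classes, but does not compare them with the global optimum, as Xie and Deng [18] point out. Its experiments suggest that swaps matter mainly under strong correlation, and it recommends warm starts as a heuristic for avoiding poor minima. We quantify both effects.

**Our contributions:** Call $X$ *$(r,\varepsilon)$-flat* if all its columns are within distance $\varepsilon\le1$ of one $r$-dimensional subspace. For $\lambda_2>0$, put

$$\rho(\varepsilon)=\sqrt{1+\frac{\varepsilon^2}{2\lambda_2}},\qquad \Gamma(\varepsilon)=\frac{\rho(\varepsilon)\,(1+\rho(\varepsilon)^2)}{2}.$$

The table gives the worst-case value of $F(\beta)/F^*$. Its last column is for the limit of a fine grid.

| Class | Designs | Any member | On a warm-started path |
|---|---|---|---|
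| IHT | all | $\infty$ | not studied |
| CW, PSI($k$), FSI($k$), any fixed $k$ | all | $\Gamma(1)$ | in $[\rho(1),\rho(1)+0.39]$ |
| FSI($k$), as $k/r\to\infty$ | $(r,\varepsilon)$-flat, $r\ge1$ | $\Gamma(\varepsilon)$ | in $[\rho(\varepsilon),\rho(\varepsilon)+0.39]$ |

1. We show that FSI($k$) minima obey the CW optimality conditions, up to controlled errors, with each column norm replaced by the column's distance from an arbitrary low-dimensional subspace (Section 2).
2. We find the exact worst-case ratio of the hierarchy. It does not improve with $k$ on general designs. On flat designs it improves once $k$ is of order $r$ (Section 3).
3. We show that warm starts reduce the ratio from order $\rho^3$ to $\rho$, simultaneously at every point of the path (Section 4). For $\lambda_2=0.01$, the guarantee falls from about $186$ to less than $7.6$.
4. For $\lambda_2=0$, we prove that swap search matches best subset selection on latent factor designs. Order $r+1$ suffices for bounds free of the condition number, and order $r$ does not (Section 5).

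We do not treat the $L_0L_1$ variant of [11].

### 1.1 Related work

Optimality classes for sparse problems were studied in [6, 15] and extended in [11]. For sparse ridge regression, Xie and Deng [18] give data-dependent guarantees for greedy selection and randomized rounding. Askari et al. [2] and Yi and Li [19] round convex relaxations on low-rank designs. Axiotis and Sviridenko [3] prove tight sparsity bounds, quadratic in a restricted condition number, for a single-swap method. They obtain linear dependence with a new algorithm, and linear dependence is necessary under the Small-Set Expansion Hypothesis [14]. The ratios in our table involve no eigenvalue condition.

Statistical guarantees under design assumptions are known for single swaps [10, 17] and for pathwise coordinate descent with continuous penalties [21]. Bad local minima for separable penalties are constructed in [20]. Factor-adjusted selection [9] begins by estimating the factors. The closest result to Section 5 is that of Kelner, Koehler, Meka and Rohatgi [12]. For arbitrary unknown loadings and idiosyncratic variances, their rescaled Lasso uses $O((s^2+r)\log p)$ samples. Our dependence on $s$ is linear. Their running time is polynomial in $r$, whereas ours is $p^{O(r)}$.

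Several ideas come from elsewhere. Tight locality gaps [1], and their disappearance in low dimension [7], are familiar in clustering. Lemma 1 interpolates between Maurey's lemma [16] and Carathéodory's theorem, in the spirit of Bansal's combination of randomized and iterated rounding [4]. Bounding a residual by its largest correlation with a column, as in Section 4, is standard for greedy approximation [5].

### 1.2 Notation and Preliminaries

Put $a=2\lambda_2$ and $\|v\|_G^2=\|Xv\|^2+a\|v\|^2$. For a point $\beta$, write $S=\operatorname{Supp}(\beta)$ and $g=-\nabla f(\beta)$, so that

$$f(\beta+v)=f(\beta)-\langle g,v\rangle+\tfrac12\|v\|_G^2. \tag{2}$$

By [11, Lemma 3], $\beta$ is a CW minimum if and only if

$$g_S=0,\qquad |g_j|\le\sqrt{2\lambda_0(1+a)}\ \ (j\notin S),\qquad (1+a)\beta_j^2\ge2\lambda_0\ \ (j\in S). \tag{3}$$

Let $f[U]$ be the minimum of $f$ over vectors supported in $U$. An FSI($k$) minimum satisfies

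$$f(\beta)\le f[(S\setminus S_1)\cup S_2]+\lambda_0(|S_2|-|S_1|) \tag{4}$$

for all $S_1\subseteq S$ and $S_2\subseteq S^c$ of size at most $k$. Our upper bounds use only (4). Our lower-bound examples satisfy more: they minimize $F$ among all vectors with at most $k$ nonzeros outside $S$. They therefore lie in every class of the hierarchy. They can be centered by embedding them isometrically in the orthogonal complement of the all-ones vector.

## 2 Necessary Conditions for Swap Inescapable Minima

This section does not require normalized columns. Fix any subspace $V\subseteq\mathbb R^n$ of dimension $r$, with orthogonal projector $\Pi$. Fix positive weights satisfying

$$w_j^2\ge\operatorname{dist}(X_j,V)^2+a .$$

Let $\Omega=\operatorname{diag}(w)$ and $H=\Omega^{-1}(X^T(I-\Pi)X+aI)\Omega^{-1}$. Then

$$H\succeq0,\qquad H_{jj}\le1,\qquad \|u\|_G^2=(\Omega u)^TH(\Omega u)\ \text{ whenever }\Pi Xu=0. \tag{5}$$

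### 2.1 A Sparsification Lemma

Maurey's lemma sparsifies a vector at a cost governed by the column norms. The next lemma replaces these norms by the weights $w_j$, using $O(r)$ additional nonzeros.

**Lemma 1.** *Let $T\subseteq[p]$, $g,v\in\mathbb R^p$ and $W=\sum_{j\in T}w_j|v_j|$. Let $N>0$ and $q>r+2$ be real, and put $c=q/(q-r-2)$. There is a vector $v'$, equal to $v$ outside $T$, such that*

$$\langle g,v'\rangle=\langle g,v\rangle,\qquad \|v'_T\|_0\le N+q,\qquad \|v'\|_G^2\le\|v\|_G^2+cW^2/N .$$

*Proof.* We may assume $W>0$. Put $\theta=W/N$ and $J_0=\{j\in T:0<w_j|v_j|<\theta\}$. For $z\in[0,1]^{J_0}$, let $v(z)$ have entries $\operatorname{sign}(v_j)\theta z_j/w_j$ on $J_0$ and agree with $v$ elsewhere. Then $v=v(z^0)$ for $z^0_j=w_j|v_j|/\theta$. Let $z$ minimize

$$\Psi(z)=\|v(z)\|_G^2+c\theta^2\sum_{j\in J_0}z_j(1-z_j)$$

over the cube, subject to $\sum z_j=\sum z_j^0$ and $\langle g,v(z)\rangle=\langle g,v\rangle$. Set $v'=v(z)$. Since $\sum z_j^0\le N$,

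$$\|v'\|_G^2\le\Psi(z^0)\le\|v\|_G^2+c\theta^2N=\|v\|_G^2+cW^2/N .$$

We have $\sum_{j\in T} w_j|v_j'|=N\theta$, so at most $N$ indices of $T$ have $w_j|v'_j|\ge\theta$. The other nonzeros in $T$ form the set $J=\{j:0<z_j<1\}$.

Consider the perturbations $u$ of $v'$ that are supported in $J$, preserve both linear constraints and satisfy $\Pi Xu=0$. They form a subspace of dimension at least $|J|-r-2$. Small multiples of either sign are feasible, so second-order optimality gives $\|u\|_G^2\ge c\|\Omega u\|^2$ on this subspace. By (5), $H_{JJ}$ has at least $|J|-r-2$ eigenvalues that are at least $c$. Its trace is at most $|J|$. Hence $c(|J|-r-2)\le|J|$, which is $|J|\le q$. ∎

### 2.2 Optimality Conditions after Projection

**Theorem 1.** *Let $\beta$ be an FSI($k$) minimum, and put $W(v)=\sum_{j\notin S}w_j|v_j|$.*

1. *For every $v\in\mathbb R^p$,*
$$\langle g,v\rangle\le\sqrt{2\lambda_0}\,\big(\gamma W(v)+\sqrt q\,\|v\|_G\big) \tag{6}$$
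*in each of the following cases:*
   - *(a) $r+2<q<k$ and $\gamma^2=\dfrac{qk}{(q-r-2)(k-q)}$;*
   - *(b) $k\ge r+1$, $q=r+1$ and $\gamma=2\sqrt{r+1}$.*
2. *For every $U\subseteq S$,*
$$\sum_{j\in U}w_j^2\beta_j^2\ge2\lambda_0(|U|-2r). \tag{7}$$

*Proof.* Suppose $u$ has $K\le k$ nonzeros outside $S$. By (2) and (4), $t\langle g,u\rangle-\frac{t^2}2\|u\|_G^2\le\lambda_0K$ for all $t$. Thus

$$|\langle g,u\rangle|\le\sqrt{2\lambda_0K}\,\|u\|_G. \tag{8}$$

**Part 1(a).** Write $W=W(v)$ and $\Delta=\|v\|_G$. If either is zero, then $\langle g,v\rangle=0$. Otherwise apply Lemma 1 with $T=S^c$ and $N=\min\{k-q,\sqrt{cq}\,W/\Delta\}$. By (8),

$$\frac{\langle g,v\rangle^2}{2\lambda_0}\le(N+q)\Big(\Delta^2+\frac{cW^2}N\Big).$$

If $N=\sqrt{cq}\,W/\Delta$, the right side equals $(\sqrt q\Delta+\sqrt cW)^2$, and $c\le\gamma^2$. If $N=k-q$, it equals $q\Delta^2+N\Delta^2+\gamma^2W^2$, and $N\Delta^2\le\sqrt{cq}\,W\Delta$. Both cases give (6).

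**Part 1(b).** Consider the vectors $v'$ that agree with $v$ on $S$, whose other entries are nonnegative multiples of the corresponding entries of $v$, and that satisfy $\Pi Xv'=\Pi Xv$ and $W(v')=W(v)$. They form a polytope containing $v$. Choose a vertex maximizing $\langle g,v'\rangle$. There are $r+1$ equality constraints on the entries outside $S$, so at most $r+1$ of these entries are nonzero. By (5), $\|v'-v\|_G\le W(v'-v)\le2W(v)$. Now apply (8) to $v'$.

**Part 2.** Let $u$ be supported in $U$, with $u_i\ne0$. The vector $\beta-(\beta_i/u_i)u$ is supported in $S\setminus\{i\}$. Since $g_S=0$, (2) and (4) give

$$\sqrt{2\lambda_0}\,|u_i|\le|\beta_i|\,\|u\|_G .$$

This also holds when $u_i=0$. Let $Q$ be the orthogonal projector of $\mathbb R^U$ onto $\{d:\Pi X\Omega^{-1}d=0\}$, and take $u=\Omega^{-1}Qe_i$. Then $\sqrt{2\lambda_0}\,Q_{ii}\le w_i|\beta_i|\sqrt{(QH_{UU}Q)_{ii}}$. Sum over $i\in U$ and apply Cauchy–Schwarz:

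$$\sqrt{2\lambda_0}\,(|U|-r)\le\Big(\sum_{i\in U}w_i^2\beta_i^2\Big)^{1/2}|U|^{1/2}.$$

If $|U|>2r$, squaring gives (7). Otherwise (7) is trivial. ∎

**Remark 1.** By (3), a CW minimum satisfies (6) and (7) with $r=q=0$, $\gamma=1$ and $w_j^2=1+a$. Theorem 1 holds for all subspaces $V$ at once. Part 1 uses only the moves in (4) with $S_1=\emptyset$. Part 2 uses only $g_S=0$ and single deletions.

We will also need a simple comparison with sparse vectors.

**Lemma 2.** *Let $\beta$ be an FSI($k$) minimum and let $\|b\|_0\le k$. Then $F(\beta)\le F(b)$ or $f(\beta)\le F(b)-k\lambda_0$. In particular, $\beta$ is globally optimal unless $F^*\ge k\lambda_0$.*

*Proof.* If $|S\setminus\operatorname{Supp}(b)|\le k$, one swap reaches $\operatorname{Supp}(b)$. Otherwise, apply (4), removing $k$ elements of $S\setminus\operatorname{Supp}(b)$ and adding $\operatorname{Supp}(b)\setminus S$. For the last claim, suppose $F^*<k\lambda_0$ and take $b$ optimal. Then $\|b\|_0<k$, and the second alternative contradicts $f\ge0$. ∎

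## 3 Worst-Case Quality of the Hierarchy

**Theorem 2.** *Let $\lambda_2>0$.*

1. *On every design, every CW minimum satisfies $F(\beta)\le\Gamma(1)F^*$.*
2. *If $X$ is $(r,\varepsilon)$-flat and $k\ge8(r+2)$, every FSI($k$) minimum satisfies*
$$F(\beta)\le\Big(1+7\Big(\frac{r+2}k\Big)^{1/3}\Big)\,\Gamma(\varepsilon)\,F^* .$$

*Proof.* We begin with Part 2. Write $\rho=\rho(\varepsilon)$ and take $w_j=\rho\sqrt a$. Put $\delta=((r+2)/k)^{1/3}\le\frac12$ and $q=k\delta^2$. Theorem 1 applies with $\gamma=((1-\delta)(1-\delta^2))^{-1/2}\le1+2\delta$.

Let $\beta^*$ be optimal, with support $S^*$, and let $v=\beta^*-\beta$. Define

$$U=S\setminus S^*,\quad U^*=S^*\setminus S,\quad A=\tfrac a2\|\beta_U\|^2,\quad A^*=\tfrac a2\|\beta^*_{U^*}\|^2 .$$

The arithmetic–geometric mean inequality gives

$$\sqrt{2\lambda_0}\,W(v)\le\rho\,(\lambda_0|U^*|+A^*) \tag{9}$$

and $\sqrt{2\lambda_0q}\,\|v\|_G\le q\lambda_0/\delta+\frac\delta2\|v\|_G^2$. Also $\frac12\|v\|_G^2\ge A+A^*$. Combining these bounds with (2) and (6),

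$$f(\beta)+(1-\delta)A\le\big(f(\beta^*)-A^*\big)+\delta A^*+\gamma\rho(\lambda_0|U^*|+A^*)+q\lambda_0/\delta .$$

Add $\lambda_0|S\cap S^*|$ to both sides, and set $Z=f(\beta)-A+\lambda_0|S\cap S^*|\ge0$. We obtain

$$Z+(2-\delta)A\le(\gamma\rho+\delta)F^*+q\lambda_0/\delta .$$

By (7), $\lambda_0|U|\le\rho^2A+2r\lambda_0$. Therefore

$$F(\beta)\le Z+(1+\rho^2)A+2r\lambda_0\le\frac{1+\rho^2}{2-\delta}\Big((\gamma\rho+\delta)F^*+\frac{q\lambda_0}\delta\Big)+2r\lambda_0. \tag{10}$$

By Lemma 2 we may assume $k\lambda_0\le F^*$. Then

$$\frac{F(\beta)}{\Gamma(\varepsilon)F^*}\le\frac{1+4\delta}{1-\delta/2}+2\delta^3\le1+7\delta .$$

For Part 1, use Remark 1. The derivation of (10) applies with $\rho=\rho(1)$, $\gamma=1$, $\delta=r=0$ and no term in $q$. It gives $F(\beta)\le\Gamma(1)F^*$. ∎

Since $\Gamma(0)=1$, FSI($k$) minima on designs of rank $r$ become optimal in ratio as $k/r\to\infty$, uniformly in $p$, $\lambda_0$ and $\lambda_2$. The next theorem shows that $\Gamma$ cannot be improved. Its proof is in Section A.1.

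**Theorem 3.** *Fix $\lambda_0,\lambda_2,\eta>0$ and $\varepsilon\in(0,1]$. There is a constant $C$ such that, for every $k\ge1$, some $(1,\varepsilon)$-flat instance with $n,p\le Ck$ has an FSI($k$) minimum with $F(\beta)\ge(\Gamma(\varepsilon)-\eta)F^*$.*

Take $\varepsilon=1$. The ratio $\Gamma(1)-\eta$ survives swaps of a constant fraction of all variables. These designs have rank at most $Ck$, so the requirement in Theorem 2 that $k$ grow linearly with $r$ is necessary.

**Remark 2.** IHT minima have no finite guarantee. Let all columns equal $X_1$, and let $y=\sqrt{2\lambda_0p}\,X_1$. Zero is a fixed point for every step size below $1/(p+a)$, and $F(0)=\lambda_0p$. Spreading an exact fit evenly over $\lceil\sqrt p\rceil$ columns costs $O(\sqrt p)$.

## 4 Quality of the Regularization Path

Write $F_\lambda=f+\lambda\|\cdot\|_0$, and let $M(\beta)=\|g\|_\infty^2/(2(1+a))$.

**Definition 1.** *($\alpha$-path) Let $\alpha\in(0,1)$ and $\lambda^1>\dots>\lambda^L=\lambda_0$. A sequence $\beta^{(0)}=0,\beta^{(1)},\dots,\beta^{(L)}$ is an $\alpha$-path if, for every $i\ge1$, the point $\beta^{(i)}$ is a CW minimum of $F_{\lambda^i}$ and*

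$$F_{\lambda^i}(\beta^{(i)})\le F_{\lambda^i}(\beta^{(i-1)}),\qquad \lambda^i\ge\alpha M(\beta^{(i-1)}).$$

*The path is geometric if also $\lambda^1>\frac12\|y\|^2$ and $\lambda^{i+1}\ge\alpha\lambda^i$ for $1\le i<L$.*

The adaptive grid of [11, Section 5] sets $\lambda^i=\alpha M(\beta^{(i-1)})$. On a geometric grid the inequality follows from (3). Thus Algorithms 1 and 2 of [11] produce $\alpha$-paths under the convergence assumptions stated there. Every initial segment of a path is a path, so a bound for the last point applies to every point.

Put $f_i=f(\beta^{(i)})$ and $\Phi_i=f_i/\lambda^i+\|\beta^{(i)}\|_0$, with $\lambda^0=\infty$ and $\Phi_0=0$.

**Lemma 3.** *Along an $\alpha$-path,*

$$\Phi_i\le\Phi_{i-1}+f_{i-1}\int_{\lambda^i}^{\lambda^{i-1}}\frac{d\lambda}{\lambda^2}. \tag{11}$$

*If a function $h$ satisfies $f_i\le h(\lambda)$ whenever $i<L$ and $\lambda\ge\max\{M(\beta^{(i)}),\lambda_0\}$, then*

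$$F(\beta^{(L)})\le\lambda_0\int_{\lambda_0}^\infty h(\lambda/\alpha)\,\frac{d\lambda}{\lambda^2}. \tag{12}$$

*Proof.* Descent gives $\Phi_i\le f_{i-1}/\lambda^i+\|\beta^{(i-1)}\|_0$, which is (11). For $\lambda\ge\lambda^i$ we have $\lambda/\alpha\ge M(\beta^{(i-1)})$, so $f_{i-1}\le h(\lambda/\alpha)$. Sum over $i$. ∎

**Theorem 4.** *Let $\beta$ be the last point of an $\alpha$-path, on any design.*

1. *If $\lambda_2>0$ and $\bar\rho=\rho(1)/\sqrt\alpha$, then*
$$F(\beta)\le2\bar\rho^{\,2}\log\Big(\frac{2\bar\rho}{2\bar\rho-1}\Big)F^*\le(\bar\rho+0.39)\,F^* .$$
2. *If $\lambda_2=0$, then $F(\beta)\le f(b)+2\sqrt{2\lambda_0/\alpha}\,\|b\|_1$ for every $b$. If also $\|X(b-\beta^{(i)})\|^2\ge\mu\|b-\beta^{(i)}\|^2$ for some $\mu>0$ and all $i<L$, then*
$$F(\beta)\le f(b)+\frac{4\lambda_0}{\alpha\mu}\|b\|_0 .$$

*Proof.* **Part 1.** Let $\beta^*$ be optimal at $\lambda_0$. Fix $i$, and define $S,g,v,U^*,A^*$ from $\beta^{(i)}$ as in Theorem 2. Put

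$$R=(y-X\beta^{(i)},\,-\sqrt a\,\beta^{(i)}_S),\qquad R^*=(y-X\beta^*,\,-\sqrt a\,\beta^*_S).$$

Then $\|R\|^2=2f_i$, $\|R^*\|^2=2(f(\beta^*)-A^*)$ and $\langle R,R^*\rangle=2f_i-\langle g,v\rangle$. Expanding $\|R^*-tR\|^2\ge0$ gives

$$(2t-t^2)f_i\le f(\beta^*)-A^*+t\langle g,v\rangle. \tag{13}$$

For $\lambda\ge\max\{M(\beta^{(i)}),\lambda_0\}$, choose $t=\sqrt{\lambda_0/\lambda}/\rho(1)\le1$. Then

$$t\langle g,v\rangle\le\sqrt{2\lambda_0a}\,\|\beta^*_{U^*}\|_1\le\lambda_0|U^*|+A^*.$$

So Lemma 3 applies with $h(\lambda)=F^*/(2t-t^2)$. Substituting $\lambda=\lambda_0/u^2$ in (12),

$$F(\beta)\le F^*\int_0^1\frac{2\bar\rho\,du}{2-u/\bar\rho}=2\bar\rho^{\,2}\log\Big(\frac{2\bar\rho}{2\bar\rho-1}\Big)F^* .$$

The logarithmic series shows that this coefficient minus $\bar\rho$ decreases in $\bar\rho$. At $\bar\rho=1$ the difference is $2\log2-1<0.39$.

**Part 2.** By (2) and $g_S=0$, Lemma 3 applies with

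$$h(\lambda)=f(b)+\sum_j\Big(\sqrt{2\lambda}\,|b_j|-\frac\mu2b_j^2\Big)_+ .$$

The choice $\mu=0$ is always valid and gives the first bound. For $\mu>0$, substitute $x=\sqrt{2\lambda/\alpha}$ and put $x_j=\mu|b_j|/2$. Each nonzero $b_j$ contributes at most

$$\lambda_0\int_{x_j}^\infty|b_j|(x-x_j)\frac{4\,dx}{\alpha x^3}=\frac{4\lambda_0}{\alpha\mu}.\qquad∎$$

By Part 2, a path point with at least $4\|b\|_0/(\alpha\mu)$ nonzeros fits at least as well as $b$. So for least squares, ordinary warm starts achieve the linear dependence on the condition number for which [3] designed a new algorithm.

The gains from warm starts and swaps combine. The next two results are proved in Sections A.2 and A.3.

**Theorem 5.** *Let $\lambda_2>0$, let $X$ be $(r,\varepsilon)$-flat, and suppose $\delta=((r+2)/k)^{1/4}\le\frac14$. Let $\beta$ end a geometric $\alpha$-path of FSI($k$) minima, with $\alpha\ge\frac12$. Then, for an absolute constant $C$,*

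$$F(\beta)\le(1+C\delta)\big(\rho(\varepsilon)/\sqrt\alpha+0.39\big)F^* .$$

**Proposition 1.** *Fix $\lambda_0,\lambda_2,\eta>0$, $\varepsilon\in(0,1]$, $\alpha\in(0,1)$ and $k\ge1$. Some $(1,\varepsilon)$-flat instance has a geometric $\alpha$-path of FSI($k$) minima whose last point satisfies $F(\beta)\ge(\rho(\varepsilon)-\eta)F^*$.*

## 5 Statistical Performance under Latent Factors

We now set $\lambda_2=0$. Problem (1) and its FSI minima are then invariant under rescaling of columns, so we drop the normalization. Let $y=X\beta^0+\xi$, where $\beta^0$ has support $S^0$ of size $s\ge1$. Let $\beta^{\rm or}$ be the least squares fit on $S^0$.

To bound the running time, we accept only swaps that make definite progress. We therefore stop when

$$f(\beta)\le f[(S\setminus S_1)\cup S_2]+2\lambda|S_2|-\tfrac\lambda2|S_1|\qquad\text{for all }|S_1|,|S_2|\le k. \tag{14}$$

Every FSI($k$) minimum of $F_\lambda$ satisfies (14). A nonempty swap that violates (14) lowers $F_\lambda$ by more than $\lambda/2$.

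> **Algorithm 1: Pathwise swap search of order $k$**
>
> 1. Set $\beta=0$. Let $I\ge0$ be the least integer with $2^I\lambda_0>\frac12\|y\|^2$.
> 2. For $\lambda=2^I\lambda_0,2^{I-1}\lambda_0,\dots,\lambda_0$: while some swap violates (14), replace $\beta$ by the least squares fit on the swapped support.
> 3. Return $\widehat\beta=\beta$.

Assume $k\ge r+1$. Set $\gamma=2$ if $k\ge4(r+2)$, and $\gamma=2\sqrt{r+1}$ otherwise. Theorem 1 then applies with $q=2(r+2)$ or $q=r+1$, respectively, and $q\le k$ in both cases. For $\mu\in(0,1]$, put $\kappa=\gamma^2/\mu$ and $m=223\kappa s/\mu$.

**Assumption 1.** *For some $r$-dimensional subspace $V$ and positive weights $w_j\ge\operatorname{dist}(X_j,V)$, we have $\|Xv\|^2\ge\mu\sum_jw_j^2v_j^2$ whenever $\|v\|_0\le m+s$.*

**Assumption 2.** *For every $U$ disjoint from $S^0$, the projection of $y-X\beta^{\rm or}$ onto the span of $X_{S^0\cup U}$ has squared norm at most $\nu|U|$.*

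The algorithm is given neither $V$ nor the weights.

**Theorem 6.** *Suppose Assumptions 1 and 2 hold and $\lambda_0\ge8\nu/\mu$. Algorithm 1 makes at most $418\kappa s/\mu$ swaps at each penalty, and*

$$\|X(\widehat\beta-\beta^{\rm or})\|^2\le80\kappa\lambda_0s,\qquad\|\widehat\beta\|_0\le193\kappa s/\mu .$$

*If $\min_{j\in S^0}(w_j\beta^{\rm or}_j)^2>80\kappa\lambda_0/\mu$, then $\widehat\beta=\beta^{\rm or}$, and this is the unique global minimizer of (1).*

*Proof.* Write $f^{\rm or}=f(\beta^{\rm or})$, and let $\lambda\ge\lambda_0$. Assumption 2 implies, for every $\beta$,

$$f(\beta)\ge f^{\rm or}-\tfrac\lambda{16}|S\setminus S^0|. \tag{15}$$

**Step 1: sparse stopping points.** Let $\beta$ satisfy (14), with $|S|\le m$. Put $v=\beta^{\rm or}-\beta$, $\Delta=\|Xv\|$, $d_-=|S^0\setminus S|$ and $d_+=|S\setminus S^0|$. By Remark 1, (6) and (8) hold with $2\lambda$ in place of $\lambda_0$, and (7) holds with $\lambda/2$. We claim that

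$$\langle g,v\rangle\le4\sqrt{\kappa\lambda d_-}\,\Delta,\qquad d_+\le32d_-+\frac{2\Delta^2}{\mu\lambda}. \tag{16}$$

If $d_-\le k$, the first inequality follows from (8). Otherwise $q\le d_-$, and it follows from (6), since Assumption 1 gives $W(v)\le\sqrt{d_-/\mu}\,\Delta$.

For the second inequality there are three cases.

- If $d_+\ge4r$, apply (7) to $S\setminus S^0$. This gives $\lambda d_+/2\le\Delta^2/\mu$.
- If $d_+<4r$ and $d_->k$, then $d_+<4d_-$.
- If $d_+<4r$ and $d_-\le k$, add $S^0\setminus S$ and remove $\min\{k,d_+\}\ge d_+/4$ elements of $S\setminus S^0$. By (14), $f(\beta)\le f^{\rm or}+2\lambda d_--\lambda d_+/8$. Together with (15), this gives $d_+\le32d_-$.

Assumption 2 gives $\langle g,v\rangle\ge\Delta^2-\sqrt{\nu d_+}\,\Delta$. Using (16) and $\nu\le\mu\lambda/8$,

$$\Delta^2\le2\nu d_++32\kappa\lambda d_-\le\tfrac12\Delta^2+40\kappa\lambda d_- .$$

Since $f(\beta)-f^{\rm or}=\langle g,v\rangle-\frac12\Delta^2$, we conclude from (16) that

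$$\Delta^2\le80\kappa\lambda d_-,\qquad d_+\le192\kappa d_-/\mu,\qquad f(\beta)-f^{\rm or}\le8\kappa\lambda d_-. \tag{17}$$

**Step 2: the path stays sparse.** At the first penalty, zero is the unique global minimizer, so no swap is made. Suppose the output at $2\lambda$ has at most $m$ nonzeros. By (17), its objective at $\lambda$ is at most $f^{\rm or}+209\kappa\lambda s/\mu$. By (15), every $\beta$ has $F_\lambda(\beta)\ge f^{\rm or}+\frac{15}{16}\lambda\|\beta\|_0$. So all iterates at $\lambda$ have at most $m$ nonzeros, and there are at most $418\kappa s/\mu$ swaps. By induction, (17) holds for $\widehat\beta$.

**Step 3: exact recovery.** Assumption 1 gives $\Delta^2\ge\mu\sum_{j\in S^0\setminus S}(w_j\beta_j^{\rm or})^2$. Under the signal condition, this contradicts (17) at $\lambda_0$ unless $d_-=0$. Then $\Delta=0$, so $v=0$. Any global minimizer satisfies (14) and, by (15), has at most $16s/15$ nonzeros. The same conclusion therefore applies to it. ∎

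The error, size and recovery statements also hold, with the same proof, for any descent path of exact FSI($k$) minima on this grid. Section A.4 verifies the assumptions for Gaussian factor models and proves the following.

**Corollary 1.** *Let the rows of $X$ be independent $N(0,\Sigma)$, where $\Sigma=\Lambda\Lambda^T+D$, $\Lambda\in\mathbb R^{p\times r}$ is arbitrary, and $D$ is any positive diagonal matrix. Let $\xi\sim N(0,\sigma^2I)$ be independent of $X$. There is an absolute constant $C$ such that, if $p\ge3$,*

$$n\ge r+C\gamma^2s\log p\qquad\text{and}\qquad\lambda_0\ge192\sigma^2\log p,$$

*then the following hold with probability at least $1-C/p$.*

1. *$\|\widehat\beta\|_0\le C\gamma^2s$ and $(\widehat\beta-\beta^0)^T\Sigma(\widehat\beta-\beta^0)\le C\gamma^2s\lambda_0/n$.*
2. *If $(n-r)D_{jj}(\beta_j^0)^2\ge C\gamma^2\lambda_0$ for all $j\in S^0$, then $\widehat\beta$ has support $S^0$ and is the unique global minimizer of (1).*
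3. *Algorithm 1 solves at most $C\gamma^2s(I+1)(p+1)^{2k}$ least squares problems.*

With $k=4(r+2)$ and $\lambda_0\asymp\sigma^2\log p$, the prediction error is $O(\sigma^2s\log p/n)$, the best-subset rate. The constant-correlation model of [11] has $r=1$, so $k=2$ suffices at every correlation in $[0,1)$.

**Remark 3.** Theorem 6 fails at order $k=r\ge1$, whatever the constants. Let $u_1,\dots,u_{r+1}$ be the unit vertices of a regular simplex in $\mathbb R^r$. Take $X_j=(\sqrt{1-\varepsilon^2}\,u_j,\ \varepsilon e_j)$, $\beta^0=b\mathbf 1$ and $\xi=0$. The assumptions hold with $w_j=\varepsilon$, $\mu=1$ and $\nu=0$.

Any $K\le r$ columns have Gram matrix at least $\frac1r$ times the identity, and $\langle X_j,y\rangle=b\varepsilon^2$. They therefore lower $f$ by at most $Krb^2\varepsilon^4/2$. If $b^2=2\lambda_0/(r\varepsilon^4)$, zero is an FSI($r$) minimum at every $\lambda\ge\lambda_0$, and the algorithm never moves. Its error $\|y\|^2\ge2\lambda_0/\varepsilon^2$ is unbounded as $\varepsilon\to0$.

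## A Appendix: Proofs and Technical Details

The unit vertices $u_1,\dots,u_N$ of a regular simplex satisfy

$$\sum_iu_i=0,\qquad\Big\|\sum_iv_iu_i\Big\|^2\ge\|v\|^2-\frac1N\Big(\sum_iv_i\Big)^2\ge0. \tag{18}$$

### A.1 Proof of Theorem 3

**Construction for $\varepsilon=1$.** Fix $c\in(0,1)$ and $\delta\in(0,a/2]$. For a large even $N$, put

$$b=\sqrt{\frac{2\lambda_0}{c+a}},\quad\tau=(c+a)b,\quad T=b\sqrt{\delta aN},\quad x=\frac{ab}T,\quad x'=\frac\tau T,\quad B=\frac{(1+\delta)Nab^2}\tau .$$

Let $N'$ be the least even integer that is at least $B\sqrt{a/(2\lambda_0)}$. Take a unit vector $e_0$ and regular simplices $(u_i)_{i\le N}$ and $(u'_j)_{j\le N'}$ in three mutually orthogonal subspaces. The columns form two groups:

$$xe_0+\sqrt{1-x^2}\,u_i\quad(i\le N),\qquad x'e_0+\sqrt{1-x'^2}\,u_j'\quad(j\le N').$$

Let $\beta$ equal $b$ on the first group and zero on the second. Set $y=X\beta+Te_0=Bx'e_0$. Then $g=0$ on the first group and $g=\tau$ on the second.

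**Local optimality.** Let $v$ have at most $k$ nonzeros in the second group. Let $\sigma$ and $\sigma'$ be its sums over the two groups, so $\sigma'^2\le k\|v\|^2$. Note that $x<x'$, that $Nx^2=a/\delta\ge2$, and that $(x\sigma+x'\sigma')^2\ge x^2\sigma^2/2-x'^2\sigma'^2$. By (18),

$$\|Xv\|^2\ge(x\sigma+x'\sigma')^2+(1-x'^2)\|v\|^2-\frac{\sigma^2}N-\frac{\sigma'^2}{N'}\ge\Big(1-(k+1)x'^2-\frac k{N'}\Big)\|v\|^2 .$$

Both $x'^2$ and $1/N'$ are $O(1/N)$. So the right side is at least $c\|v\|^2$ once $N$ is a sufficiently large multiple of $k$. Then

$$F(\beta+v)-F(\beta)\ge\sum_j\Big(-g_jv_j+\frac{c+a}2v_j^2+\lambda_0\mathbb 1[\beta_j+v_j\ne0]-\lambda_0\mathbb 1[\beta_j\ne0]\Big).$$

Every summand is nonnegative, because $(c+a)b^2/2=\lambda_0=\tau^2/(2(c+a))$.

**The ratio.** We have $F(\beta)\ge Nb^2(c+2a)/2$. The vector equal to $B/N'$ on the second group fits $y$ exactly, so $F^*\le\sqrt{2\lambda_0a}\,B+2\lambda_0$. As $N\to\infty$, the quotient of these bounds tends to

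$$\frac1{1+\delta}\cdot\frac{c+2a}{2a}\sqrt{\frac{c+a}a}.$$

This tends to $\Gamma(1)$ as $c\to1$ and $\delta\to0$. We can take $N=O(k)$, so $n,p=O(k)$.

**General $\varepsilon$.** Construct $(X',y')$ as above with $a/\varepsilon^2$ in place of $a$, and call its objective $F'$. Choose signs $\zeta\in\{\pm1\}^p$ that sum to zero in each group. Let $X$ be $\varepsilon X'$ with the row $\sqrt{1-\varepsilon^2}\,\zeta^T$ appended, and let $y=(y',0)$. This design has unit columns and is $(1,\varepsilon)$-flat. For every $z$,

$$F(z/\varepsilon)=F'(z)+\frac{1-\varepsilon^2}{2\varepsilon^2}\langle\zeta,z\rangle^2 .$$

The added term is nonnegative and vanishes at both vectors used above. Local optimality and the ratio are therefore preserved, and the limiting ratio is now $\Gamma(\varepsilon)$. ∎

### A.2 Proof of Theorem 5

Write $\rho=\rho(\varepsilon)$, and take $w_j=\rho\sqrt a$ and $q=k\delta^3$. The constants in Lemma 1 and Theorem 1 satisfy $c\le2$ and $\gamma\le1/(1-\delta)$. Let $\beta^*$ be optimal at $\lambda_0$, and put $f^*=f(\beta^*)$ and $W^*=\sum_jw_j|\beta_j^*|$. As in (9), $\sqrt{2\lambda_0}\,W^*\le\rho F^*$.

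Call $i\ge1$ *early* if $W^*<k\delta\sqrt{2\lambda^i}$, and *late* otherwise. The early indices form an initial segment. Let $i_0$ be the first late index, or $L$ if there is none.

**Early indices.** Put $\Theta_i=\Phi_i-f^*/\lambda^i$. We show that $\Theta_i\le8k\delta$ for $1\le i\le i_0$. Since $\beta^{(1)}=0$, we have $\Theta_1\le1\le8k\delta$.

Let $i<i_0$. Apply Lemma 1 with $T=[p]$, $v=\beta^*$, $g=X^Ty$ and $N=k\delta$. It gives $b$ with $\|b\|_0\le2k\delta\le k$ and

$$f(b)\le f^*+\frac{c(W^*)^2}{2k\delta}\le f^*+2k\delta\lambda^i .$$

Thus $F_{\lambda^i}(b)\le f^*+4k\delta\lambda^i$. By Lemma 2 and $4\delta\le1$, either $\Theta_i\le4k\delta$ or $f_i\le f^*$. Descent gives

$$\Theta_{i+1}\le(f_i-f^*)/\lambda^{i+1}+\|\beta^{(i)}\|_0 .$$

If $f_i\le f^*$, this is at most $\Theta_i$. Otherwise it is at most $\Theta_i/\alpha\le8k\delta$.

**Late indices.** Let $\lambda=\lambda^i$ and $t=\sqrt{\lambda_0/\lambda}/(\gamma\rho)\le1$. With $v=\beta^*-\beta^{(i)}$, equations (13), (6) and (9) give

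$$(2t-t^2)f_i\le F^*+\frac{tq\lambda}\delta+\frac{t\delta}2\|v\|_G^2 .$$

Since $i$ is late, $tq\lambda/\delta\le t\delta\sqrt{2\lambda}\,W^*/2\le\delta F^*/2$. Also $\|v\|_G^2\le4(f_i+f^*)$ and $t\le2t-t^2\le1$. Hence

$$f_i\le h(\lambda):=\frac{1+3\delta}{1-2\delta}\cdot\frac{F^*}{2t-t^2}.$$

**Summation.** The function $h$ is nondecreasing on $[\lambda_0,\infty)$ and at least $f^*$. Sum (11) from $i_0+1$ to $L$, using $\lambda^{i+1}\ge\alpha\lambda^i$ and $\Phi_{i_0}\le8k\delta+f^*/\lambda^{i_0}$. This gives

$$F(\beta)\le8k\delta\lambda_0+\lambda_0\int_{\lambda_0}^\infty h(\lambda/\alpha)\frac{d\lambda}{\lambda^2}\le8k\delta\lambda_0+\frac{1+3\delta}{1-2\delta}\Big(\frac{\gamma\rho}{\sqrt\alpha}+0.39\Big)F^*,$$

where the integral is evaluated as in Theorem 4. By Lemma 2 we may assume $k\lambda_0\le F^*$, which completes the proof. ∎

### A.3 Proof of Proposition 1

By continuity of $\rho$, it suffices to treat $\varepsilon<1$. For large $N$, put

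$$x'=\sqrt{1-\varepsilon^2},\qquad x=x'/\sqrt{1-k/N}<1,\qquad B=N\sqrt{2\lambda_0/a},\qquad y=x'Be_0 .$$

Take $N$ columns $x'e_0+\varepsilon u_j$, where $(u_j)$ is a regular simplex orthogonal to $e_0$. Add more than $\|y\|^2/(2\lambda_0)+k$ decoy columns $xe_0+\sqrt{1-x^2}\,e_i$, where the $e_i$ are further orthonormal directions. The design is $(1,\varepsilon)$-flat. Putting $B/N$ on each simplex column shows that $F^*\le\sqrt{2\lambda_0a}\,B$.

For each $\lambda\ge\lambda_0$ on a geometric grid, let $\beta(\lambda)$ minimize $F_\lambda$ over vectors supported on decoys. These points satisfy the descent condition of Definition 1.

Suppose a vector using at most $k$ simplex columns had a smaller objective than $\beta(\lambda)$. It would have fewer than $\|y\|^2/(2\lambda_0)$ nonzeros. Move each of its simplex coefficients to a distinct unused decoy, multiplying it by $x'/x$. The fit along $e_0$ and the support size are unchanged. By (18) and $(x'/x)^2=1-k/N$, neither the remaining squared error nor the ridge term increases. This contradicts the choice of $\beta(\lambda)$. So every $\beta(\lambda)$ is an FSI($k$) minimum.

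Finally, put $\tau=\sqrt{2\lambda_0(1-x^2+a)}$. A vector supported on decoys, with coefficient sum $\sigma$, has objective at least

$$\tfrac12(x'B-x\sigma)^2+\tau|\sigma|\ge\tau Bx'/x-\tau^2/(2x^2).$$

Divided by $\sqrt{2\lambda_0a}\,B$, this tends to $\rho(\varepsilon)$ as $N\to\infty$. ∎

### A.4 Proof of Corollary 1

We use two standard bounds. The singular values of an $N\times d$ standard Gaussian matrix, with $d\le N$, lie within $\sqrt d+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [8]. Also, $\Pr(\chi^2_d>2d+3t)\le e^{-t}$ [13].

**The design.** Write $X=Z_0\Lambda^T+ZD^{1/2}$, where $Z_0$ and $Z$ are independent standard Gaussian matrices. Let $V$ be the column space of $Z_0$. Given $Z_0$, the matrix $(I_n-\Pi)Z$ is an $(n-r)\times p$ standard Gaussian matrix in an orthonormal basis of $V^\perp$.

Take $\mu=\frac13$, so that $m=O(\gamma^2s)$. A union bound over supports shows that, with probability $1-O(1/p)$,

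$$\tfrac12(n-r)\|v\|^2\le\|(I_n-\Pi)Zv\|^2\le\tfrac32(n-r)\|v\|^2\qquad\text{whenever }\|v\|_0\le m+s .$$

So Assumption 1 holds with $w_j^2=\frac32(n-r)D_{jj}$. The same union bound, applied to the matrices $X_U\Sigma_{UU}^{-1/2}$, gives $v^T\Sigma v\le2\|Xv\|^2/n$ for these sparse vectors.

**The noise.** Condition on $X$. The squared norm in Assumption 2 is $\sigma^2$ times a chi-square variable with at most $|U|$ degrees of freedom. Take $t=2|U|\log p$ and sum over nonempty $U$. Assumption 2 then holds with $\nu=8\sigma^2\log p$, except with probability at most $1/(p-1)$. In particular $\lambda_0\ge8\nu/\mu$.

Similarly, $\|X(\beta^{\rm or}-\beta^0)\|^2\le\nu s$ with probability at least $1-1/p$. By Assumption 1, each $w_j(\beta^{\rm or}_j-\beta_j^0)$ is a centered Gaussian with variance at most $3\sigma^2$. So all of them are at most $\sigma\sqrt{12\log p}$ in absolute value, with probability at least $1-2/p$.

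On these events, the signal condition of the corollary implies that of Theorem 6 when $C$ is large. Parts 1 and 2 follow from that theorem and the triangle inequality. Part 3 follows because each check of (14) examines at most $(p+1)^{2k}$ supports. ∎

## References

[1] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM Journal on Computing*, 33(3), 2004.

[2] A. Askari, A. d'Aspremont, and L. El Ghaoui. Approximation bounds for sparse programs. arXiv:2102.06742, 2021.

[3] K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *Journal of Machine Learning Research*, 22(122), 2021.

[4] N. Bansal. On a generalization of iterated and randomized rounding. In *STOC*, 2019.

[5] A. Barron, A. Cohen, W. Dahmen, and R. DeVore. Approximation and learning by greedy algorithms. *Annals of Statistics*, 36(1), 2008.

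[6] A. Beck and Y. Eldar. Sparsity constrained nonlinear optimization: Optimality conditions and algorithms. *SIAM Journal on Optimization*, 23(3), 2013.

[7] V. Cohen-Addad, P. Klein, and C. Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. In *FOCS*, 2016.

[8] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

[9] J. Fan, Y. Ke, and K. Wang. Factor-adjusted regularized model selection. *Journal of Econometrics*, 216(1), 2020.

[10] D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Algorithmic barriers and a local search algorithm. arXiv:1711.04952, 2017.

[11] H. Hazimeh and R. Mazumder. Fast best subset selection: Coordinate descent and local combinatorial optimization algorithms. arXiv:1803.01454, March 2018 version.

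[12] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409, 2024.

[13] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5), 2000.

[14] H. Lin, V. Mirrokni, and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[15] A. Patrascu and I. Necoara. Random coordinate descent methods for $\ell_0$ regularized convex optimization. *IEEE Transactions on Automatic Control*, 60(7), 2015.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[17] D. Vats and R. Baraniuk. Swapping variables for high-dimensional sparse regression with correlated measurements. arXiv:1312.1706, 2013.

[18] W. Xie and X. Deng. Scalable algorithms for the sparse ridge regression. arXiv:1806.03756, 2020 version.

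[19] S. Yi and Y. Li. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738, 2026.

[20] Y. Zhang, M. Wainwright, and M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. arXiv:1503.03188, 2015.

[21] T. Zhao, H. Liu, and T. Zhang. Pathwise coordinate optimization for sparse learning: Algorithm and theory. *Annals of Statistics*, 46(1), 2018.
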